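# Staleness and Quantization in Asynchronous Federated Learning: The Shorter Lag Sets the Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized Asynchronous Federated Learning (QAFeL) contains two lags. Client updates are about $\tau$ server steps old, and the hidden state trails the server model by about $1/\delta$ steps, where $\delta$ is the compression parameter. The known analysis shrinks the step size according to the longer lag. We show that the shorter lag takes its place whenever the longer one is memoryless, as with exponential training times or random sparsification. For strongly convex objectives and two memoryless lags, optimally tuned QAFeL has worst-case decay time
$$\Theta\Big(\tau+\tfrac1\delta+\kappa\min\{\tau,\tfrac1\delta\}+\kappa\sqrt{\tau/K}+\tfrac{\bar\kappa}{\delta}\Big),$$
where $K$ is the buffer size, $\kappa$ the condition number, and $\bar\kappa\le\kappa$ its coordinate-wise version. Hence there are problems on which staleness alone and quantization alone cost a constant factor, while together they cost a factor $\min\{\tau,1/\delta\}$. A one-line change at the server removes this cross-term. We also show that top-$k$ quantization can cycle at step sizes for which random sparsification converges.

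## I. Introduction

In federated learning (FL), a server trains a model from updates that clients compute on their own data. Large systems aggregate these updates asynchronously through a buffer [2], and they quantize messages to save bandwidth. QAFeL, due to Ortega and Jafarkhani [1], does both. Its clients train on a shared *hidden state*, which the server moves toward its own model by broadcasting a quantized difference.

An update therefore reflects an outdated model for two reasons: the hidden state was behind when the client copied it, and the server moved on while the client trained. The step-size condition in [1] charges for both through the quantity $\tau_{\max}^2+8/\delta^2$. That work shows that the cross-term between them does not affect the leading statistical error.

We ask what happens to the optimization error, which determines the training time when gradient noise is small. *Do the two lags really add?* For the most common random models, they do not. One lag acts as momentum and is nearly free, and it is the presence of the second that forces a small step size.

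### A. Related work

*1) Staleness.* For strongly convex objectives, a fixed delay $\tau$ multiplies the optimization term of SGD by $\tau$, and this is tight [3], [4]. For arbitrary delays, the maximum delay can be replaced by the concurrency [5], [6].

Mitliagkas et al. [7] showed that exponential training times turn the *expected* iterates into a momentum method. They also derived the cubic recursion that results when explicit momentum is added, and studied it numerically. The same cubic governs our expected iterates, with the hidden state in the role of explicit momentum. Under a stochastic delay model, Glasgow and Wootters [8] proved a square-root dependence on the number of workers for a variance-reduced method. Our term $\sqrt{\tau/K}$ is its buffered counterpart. Neither work considers quantization.

*2) Hidden states and error feedback.* Without staleness, the hidden state is the EF21-P mechanism [9], a form of error feedback. Its standard optimization term is $\kappa/\delta$ [3], [9], and the optimal step size against a worst-case quantizer is proportional to $\delta$ [10]. Coordinate-wise smoothness is known to allow larger steps for coordinate descent and unbiased sparsification [11], [12]. Unbiased sparsification, however, multiplies the gradient variance by $1/\delta$. MCM [13] gives clients an unbiased estimate of the server model, an aim that our modified algorithm shares.

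*3) Proof techniques.* Our upper bound combines virtual iterates [3], [6], [14] with the iterate-averaging view of the heavy-ball method [15], [16]. The lower bound uses loop-gain calculations from linear control [17].

### B. Contributions

Table I compares our results with earlier ones.

**Table I.** Server steps per constant-factor error reduction, without gradient noise.

| Work | Staleness | Quantizer | Steps |
|---|---|---|---|
| [3], [4] | fixed | none | $O(\kappa\tau)$ |
| [8] ($K=1$, $n$ samples) | memoryless | none | $\tilde O(n+\kappa\sqrt\tau)$ |
| [3], [9] | none | any | $O(\kappa/\delta)$ |
| This work | none | memoryless | $O(\kappa+\bar\kappa/\delta)$ |
| This work, QAFeL | memoryless | memoryless | $\Theta(\tau+\kappa\min\{\tau,1/\delta\}+\kappa\sqrt{\tau/K}+\bar\kappa/\delta)$ |
| This work, extrapolated | memoryless | memoryless | $O(\tau+\kappa+\kappa\sqrt{\tau/K}+\bar\kappa/\delta^2)$ |

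Our contributions are the following.

1. We prove that QAFeL converges with a step size governed by the shorter lag, provided the longer one is memoryless. The leading statistical term stays that of minibatch SGD.
2. We prove a matching lower bound for every constant step size. The expected iterates on the hard instance converge if and only if $(1+\eta L)(1-1/\tau)(1-\delta)<1$.
3. We remove the cross-term by extrapolating the broadcast, with no change at the clients.
4. We construct a periodic orbit showing that the improvement fails for top-$k$.

Section II gives the model and Section III the main theorems. Section IV discusses them, and Section V concludes. Auxiliary lemmas are in Appendix A.

## II. System model

### A. General quantizer model

**Definition.** A *quantizer* with parameter $\delta\in(0,1]$ is a possibly random map $Q$ on $\mathbb R^d$ with $\mathbb E\|e-Q(e)\|^2\le(1-\delta)\|e\|^2$. It is *memoryless* if, in addition, $\mathbb E\,Q(e)=\delta e$ and the coordinates of $Q(e)$ are uncorrelated, for every $e$. Each call uses fresh randomness.

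For a memoryless quantizer, the noise $\xi=Q(e)-\delta e$ satisfies
$$\mathbb E\xi=0,\qquad \mathbb E\,\xi\xi^\top\text{ is diagonal},\qquad \mathbb E\|\xi\|^2\le\delta(1-\delta)\|e\|^2. \tag{1}$$

One example is *random sparsification*, which keeps each coordinate independently with probability $\delta$. Another is $\delta U$, where $U$ is unbiased, rounds coordinates independently, and has relative variance at most $1/\delta-1$. This includes scaled QSGD [18].

### B. Timing model

There are $C$ training slots and a buffer of size $K\le C$. At step $t$, slot $j$ holds the hidden state $y_j^t$ that its client copied. Initially $y_j^0=\hat x^0=x^0$. A set $\mathcal S_t$ of $K$ slots delivers updates $\Delta_j^t$, and QAFeL computes
$$x^{t+1}=x^t-\frac\eta K\sum_{j\in\mathcal S_t}\Delta_j^t,\qquad \hat x^{t+1}=\hat x^t+Q(x^{t+1}-\hat x^t). \tag{2}$$
The slots in $\mathcal S_t$ then receive new clients, which copy $\hat x^{t+1}$. The other slots are unchanged. We consider two timing models.

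- *Memoryless timing.* The set $\mathcal S_t$ is uniform and independent of the past, as when training times are i.i.d. exponential. We put $\tau=C/K$. Staleness is then geometric with mean $\tau-1$.
- *Bounded timing.* The sets $\mathcal S_t$ are fixed in advance, and every delivered update has staleness less than an integer $\tau$.

In both models we write $\theta=1/\tau$.

### C. Proposed algorithm

With a memoryless quantizer, (2) gives
$$\mathbb E[\hat x^{t+1}-\hat x^t]=(1-\delta)\,\mathbb E[\hat x^t-\hat x^{t-1}]+\delta\,\mathbb E[x^{t+1}-x^t].$$
On average, the hidden state thus applies momentum $1-\delta$ to the server's steps. Like any known first-order lag, this one can be cancelled by a lead compensator. *Extrapolated QAFeL* replaces the second equation in (2) by
$$\hat x^{t+1}=\hat x^t+Q\Big(x^t+\tfrac1\delta(x^{t+1}-x^t)-\hat x^t\Big). \tag{3}$$
It uses the same quantizer and one broadcast per step. Appendix B gives the pseudocode.

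## III. Algorithm analysis

### A. Problem formulation

We minimize a weighted average $f$ of client losses. Write $\|v\|_M^2=v^\top Mv$.

**Assumption III.1 (Strong convexity).** The function $f$ is $\mu$-strongly convex, with minimizer $x^*$ and minimum $f^*$.

**Assumption III.2 (Smoothness).** There is a symmetric matrix $M\preceq LI$ with diagonal entries at most $\bar L\le L$ such that
$$f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac12\|v\|_M^2\quad\text{for all }x,v.$$

**Assumption III.3 (Updates).** Given the past and $\mathcal S_t$, the updates are independent, with
$$\mathbb E\Delta_j^t=\nabla f(y_j^t),\qquad \mathbb E\|\Delta_j^t\|^2\le2\|\nabla f(y_j^t)\|^2+2\sigma^2 .$$

Every $L$-smooth function satisfies Assumption III.2 with $\bar L=L$, but $\bar L$ can be much smaller. For $\ell_2$-regularized logistic regression with features in $[-1,1]$, one can take $\bar L\le\mu+1/4$, while $L$ can reach $\mu+d/4$.

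Assumption III.3 holds for one local step and an unbiased client quantizer as in [1], if clients are drawn according to their weights and independently of the timing. Then $\sigma^2$ is the sum of the variance and heterogeneity bounds of [1].

Put $\kappa=L/\mu$, $\bar\kappa=\bar L/\mu$, $F_0=f(x^0)-f^*$, and
$$\Lambda=L\min\{\tau,1/\delta\}+L\sqrt{\tau/K}+\bar L/\delta,\qquad \Lambda_+=L+L\sqrt{\tau/K}+\bar L/\delta^2 .$$
We do not optimize numerical constants, and we fix $c=10^{-3}$.

### B. Convergence analysis

**Theorem III.4.** *Let Assumptions III.1–III.3 hold, and consider one of the following settings.*

- *(a) QAFeL with a memoryless quantizer, either timing model, $\tau\le1/\delta$, and $\eta\le c/\Lambda$.*
- *(b) QAFeL with any quantizer, memoryless timing, $\tau\ge1/\delta$, and $\eta\le c/\Lambda$.*
- *(c) Extrapolated QAFeL with a memoryless quantizer, memoryless timing, and $\eta\le c/\Lambda_+$.*

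*Let $\rho=\frac1{24}\min\{\eta\mu,\delta,\theta\}$, $\omega_t=(1-\rho)^{-t-1}$, and $\Omega=\sum_{t<T}\omega_t$. Then*
$$\frac1\Omega\sum_{t<T}\omega_t\,\mathbb E[f(\hat x^t)-f^*]\le(1+\eta L\tau)\Big(\frac{2F_0}{(1-\rho)^{-T}-1}+\frac{160\,\eta\sigma^2}{K}\Big). \tag{4}$$

*Proof.* For a nonnegative sequence $U_t$, write $[U]=\sum_{t<T}\omega_t\mathbb EU_t$. Let $\mathbb E_t$ denote expectation given the history before step $t$. Decompose the buffer average as
$$\frac1K\sum_{j\in\mathcal S_t}\Delta_j^t=m^t+\zeta^t,\qquad \zeta^t=\zeta_1^t+\zeta_2^t,\qquad \zeta_1^t=\frac1K\sum_{j\in\mathcal S_t}\nabla f(y_j^t)-m^t,$$
where $m^t$ is its conditional mean. The two noises are centered and uncorrelated, and $\zeta_1^t=0$ under bounded timing. Define
$$Z_t=\mathbb E_t\|\zeta^t\|^2,\qquad \hat F_t=f(\hat x^t)-f^*,\qquad \bar F_t=\frac1K\sum_{j\in\mathcal S_t}\big(f(y_j^t)-f^*\big).$$
Sampling without replacement has no more variance than sampling with replacement. Together with Assumption III.3 and $\|\nabla f\|^2\le2L(f-f^*)$, this gives
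$$K[Z]\le4L[\bar F]+2\sigma^2\Omega .$$

Lemma A.2 provides a finite $Y\ge0$ with
$$Y\le\frac{(4+3\eta L\tau)F_0}{12\rho}+20\eta(1+\eta L\tau)[Z],\qquad[\hat F]\le2Y,\qquad[\bar F]\le4Y+2\tau F_0. \tag{5}$$
Put $\nu=\eta(1+\eta L\tau)/K$. The step-size conditions give $\nu L\le c+c^2$, so $80\nu L\le1/8$. Therefore
$$Y\le\frac{(4+3\eta L\tau)F_0}{12\rho}+\frac Y2+\frac{\tau F_0}4+40\nu\sigma^2\Omega .$$
Since $\tau\le1/(24\rho)$, we obtain $[\hat F]\le2(1+\eta L\tau)F_0/\rho+160\nu\sigma^2\Omega$. Dividing by $\Omega=((1-\rho)^{-T}-1)/\rho$ proves (4). ∎

**Corollary III.5 (Order of complexity).** *Let $\mathcal T=\tau+1/\delta+\Lambda/\mu$, with $\Lambda_+$ in place of $\Lambda$ in setting (c). For a suitable constant step size, the weighted average of the hidden states has expected suboptimality at most $\varepsilon$ after*
$$O\bigg(\Big(\mathcal T+\frac{\sigma^2}{\mu K\varepsilon}+\sqrt{\kappa\tau\cdot\frac{\sigma^2}{\mu K\varepsilon}}\Big)\log\Big(2+\frac{\tau F_0}\varepsilon\Big)\bigg)$$
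*server steps. If $\sigma=0$, the largest allowed step size gives*
$$\limsup_{t\to\infty}\big(\mathbb E\|\hat x^t-x^*\|^2\big)^{1/t}\le1-\frac1{24000\,\mathcal T}.$$

*Proof.* Take $\eta$ to be the minimum of the largest allowed value, $K\varepsilon/(640\sigma^2)$, and $\sqrt{K\varepsilon/(640L\tau\sigma^2)}$. Then apply (4) and Jensen's inequality. If $\sigma=0$, then $[\hat F]$ is bounded uniformly in $T$, so $\mathbb E\hat F_t=O((1-\rho)^t)$. ∎

We draw three observations from the corollary.

- When both lags are memoryless, settings (a) and (b) together cover all $\tau$ and $\delta$.
- Neither noise term depends on the server quantizer. The square-root term is at most $\kappa\tau+\sigma^2/(\mu K\varepsilon)$, the order of the classical bound for delayed SGD.
- The longer lag enters $\Lambda$ only through its fluctuations. A large buffer reduces those of the timing, and a small $\bar L$ reduces the effect of those of the quantizer.

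### C. A matching lower bound

Fix $0<\mu<\bar L\le L$ and an integer $n\ge(L-\mu)/(\bar L-\mu)$. Let
$$f(x)=\tfrac12x^\top Hx,\qquad H=\operatorname{diag}(\mu,\bar L)\oplus\Big(\mu I_n+\tfrac{L-\mu}n\mathbf 1\mathbf 1^\top\Big),\qquad x^0=\mathbf 1. \tag{6}$$
Assumptions III.1 and III.2 hold with $M=H$, and $x^*=0$.

**Theorem III.6.** *Run QAFeL on (6) with exact gradients, memoryless timing with $\tau\ge2$, and random sparsification with $\delta\le1/2$. For every $\eta>0$ the following hold.*

1. *$\mathbb E\hat x^t\to0$ if and only if*
$$(1+\eta L)(1-1/\tau)(1-\delta)<1. \tag{7}$$
2. *If $\sum_t\mathbb E\|\hat x^t\|^2<\infty$, then $\eta\le28/\Lambda$.*
3. *$\limsup_t(\mathbb E\|\hat x^t\|^2)^{1/t}\ge1-1344/\mathcal T$.*

*Proof.* Let $a=\tau-1\ge1$, $b=1/\delta-1\ge1$, and $S=1+a+b$. Condition (7) is equivalent to $\eta L<S/(ab)$. The vector $x^0$ is a sum of three orthogonal eigenvectors of $H$, with eigenvalues $\mu$, $\bar L$ and $L$. Applying Lemma A.3 to each proves part 1.

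For part 2, we bound the three terms of $\eta\Lambda$.

- Part 1 gives $\eta L<3/\min\{a,b\}$, so $\eta L\min\{\tau,1/\delta\}\le6$.
- If $a\ge b$, Lemma A.4(i) for the eigenvalue $L$ gives $\eta L\sqrt{\tau/K}\le10$. Otherwise $\sqrt{\tau/K}\le\min\{\tau,1/\delta\}$, and the same bound follows from the first item.
- If $b\ge2a$, Lemma A.4(ii) for the eigenvalue $\bar L$ gives $\eta\bar L/\delta\le12$. Otherwise $1/\delta\le2\min\{\tau,1/\delta\}$, and the same bound follows from the first item.

For part 3, the limit superior is at least $1$ if the series in part 2 diverges. If it converges, Lemma A.3 for the eigenvalue $\mu$ bounds the limit superior below by $1-2\min\{\theta,\delta,224\mu/\Lambda\}\ge1-1344/\mathcal T$. ∎

## IV. Results and discussion

### A. The cross-term can dominate

Take $K=N\ge2$ and $\mu<\bar L\le L/N^2$, with memoryless timing and random sparsification. Corollary III.5 and Theorem III.6 give Table II. Each lag alone preserves the order of gradient descent. Together they slow QAFeL by a factor $N$ at every constant step size, and extrapolation recovers the loss.

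**Table II.** Worst-case decay times in this example.

| Algorithm | $\tau$ | $1/\delta$ | Decay time |
|---|---|---|---|
| QAFeL, staleness only | $N$ | $1$ | $O(\kappa)$ |
| QAFeL, quantization only | $1$ | $N$ | $O(\kappa)$ |
| QAFeL, both | $N$ | $N$ | $\Theta(N\kappa)$ |
| Extrapolated QAFeL | $N$ | $N$ | $O(\kappa)$ |

Extrapolation replaces $\bar L/\delta$ by $\bar L/\delta^2$. Its bound is therefore the better one when $\bar L\ll\delta^2L\min\{\tau,1/\delta\}$.

### B. Lags with memory

The memoryless hypotheses cannot be dropped. With a constant staleness $\tau-1$ and no quantization, stability on quadratics requires $\eta L<2\sin\frac\pi{4\tau-2}$ [19]. The next result gives the analogous obstruction for top-$k$, even when $\bar L$ is small.

**Proposition IV.1.** *Let $d=Nk$ with $N\ge2$, and let $Q$ be top-$k$, so that $\delta=1/N$. For every $\eta\in[\pi^2\delta/(4L),\,2\delta/\mu]$, there is a quadratic satisfying Assumptions III.1 and III.2 with $\bar L\le\mu+2L/d$ on which (2), with exact gradients and no staleness, has a nonconstant periodic orbit.*

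*Proof.* First let $k=1$ and $\phi=\pi/N$. The matrix $\Pi_{il}=\frac2N\cos\phi(i-l)$, $0\le i,l<N$, is an orthogonal projection of rank two. Take the Hessian $\mu I+\lambda\Pi$, where $\lambda$ solves
$$\frac1\eta=\frac{\mu N}2+\frac{\lambda}{N\sin^2(\phi/2)}.$$
The range of $\eta$ and the bound $\sin(\phi/2)\le\phi/2$ ensure that $0\le\lambda\le L-\mu$.

Define $s(j)=1$ for $1\le j\le N$ and $s(j+N)=-s(j)$, and set $\hat x_i^t=s(t-i)$. Summing the cosines shows that the $i$-th gradient entry at $\hat x^t$ is $G(t-i)$, where
$$G(j)=\mu s(j)+\frac{2\lambda\sin\phi(j-\frac12)}{N\sin(\phi/2)}.$$
We have $G(j+N)=-G(j)$, $G(1),\dots,G(N)>0$, and $\eta\sum_{l=1}^NG(l)=2$.

Let $j\in\{1,\dots,N\}$ be congruent to $t-i$ modulo $N$, and set $x_i^t=\hat x_i^t\big(1-\eta\sum_{l=1}^{j-1}G(l)\big)$. After the server step, the $i$-th input to the quantizer is $-\eta\hat x_i^t\sum_{l=1}^{j}G(l)$. Its magnitude is uniquely largest for $j=N$, where the input equals $-2\hat x_i^t$. The broadcast flips that coordinate and clears its residual, which yields the prescribed state at time $t+1$.

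For general $k$, use $\mu I+\lambda\Pi\otimes\frac1k\mathbf 1\mathbf 1^\top$ and repeat each coordinate $k$ times. ∎

This orbit has $x^0\ne\hat x^0$. In setting (a), our proof uses $x^0=\hat x^0$ only to bound the initial potential. Thus, if $\mu\le\delta L$, random sparsification converges from the same state with $\eta=c/(5L)$. For small $\delta$, this step size lies in the range where top-$k$ cycles.

## V. Conclusion

We determined the worst-case linear rate of QAFeL, up to constants, when staleness and server quantization are both memoryless. Their interaction contributes $\kappa\min\{\tau,1/\delta\}$, which can exceed the cost of either one by an arbitrarily large factor. Extrapolating the broadcast removes this term. Our results concern strongly convex objectives, one local step, and timing that is independent of the client data. The lower bound applies to QAFeL with a constant step size, not to all algorithms.

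## Appendix A. Additional derivations

### 1) Upper bound

The first lemma treats a sequence $u$ that takes gradient steps and a sequence $\ell$ that follows it as a noisy moving average.

**Lemma A.1.** *Let Assumptions III.1 and III.2 hold. Fix $\alpha\in(0,1]$ and points $u,\ell,p_1,\dots,p_J$, and put*
$$g=\frac1J\sum_j\nabla f(p_j),\qquad\Gamma=\frac1J\sum_j\|\ell-p_j\|_M^2,\qquad F=f(\ell)-f^*,$$
$$w=u-\ell-\eta g,\qquad W=\frac\alpha\eta\|w\|^2,\qquad \Phi(u,\ell)=\frac{\|u-x^*\|^2+\|u-\ell\|^2}{2\eta}+\frac{2F}\alpha .$$
*Let $u^+=u-\eta(g+\zeta')$ and $\ell^+=\ell+\alpha w+\chi$, where $\zeta'$ and $\chi$ are centered and*
$$\mathbb E\|\zeta'\|^2\le Z,\qquad\mathbb E\|u^+-\ell^+\|^2\le(1-\alpha)\|w\|^2+\eta^2Z. \tag{8}$$
*Put $X=\mathbb E\|\chi\|_M^2$. If $\eta L\le1/8$ and $\rho\le\frac1{24}\min\{\eta\mu,\alpha\}$, then*
$$\mathbb E\Phi(u^+,\ell^+)\le(1-\rho)\Phi(u,\ell)-\frac F2-\frac W8+\Big(\frac12+\frac{8\eta L}\alpha\Big)\Gamma+\eta Z+\frac X\alpha .$$

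*Proof.* Expanding squares and using (8) and smoothness gives
$$\begin{aligned}
\mathbb E\|u^+-x^*\|^2&\le\|u-x^*\|^2-2\eta\langle g,\ell-x^*+w\rangle-\eta^2\|g\|^2+\eta^2Z,\\
\mathbb E\|u^+-\ell^+\|^2&\le\|u-\ell\|^2-2\eta\langle g,w\rangle-\eta^2\|g\|^2-\alpha\|w\|^2+\eta^2Z,\\
\mathbb Ef(\ell^+)&\le f(\ell)+\alpha\langle\nabla f(\ell),w\rangle+\tfrac12\alpha^2L\|w\|^2+\tfrac12X .
\end{aligned}$$
Hence the expected change of $\Phi$ is at most
$$-\langle g,\ell-x^*\rangle+2\langle\nabla f(\ell)-g,w\rangle-(\tfrac12-\eta L)W-\eta\|g\|^2+\eta Z+X/\alpha .$$

Convexity and smoothness at each $p_j$ give $\langle g,\ell-x^*\rangle\ge F-\Gamma/2$. Also, $\|\nabla f(\ell)-\nabla f(p_j)\|_{M^{-1}}\le\|\ell-p_j\|_M$ by [20, Theorem 2.1.5] in the norm $\|\cdot\|_M$. Thus
$$2\langle\nabla f(\ell)-g,w\rangle\le2\sqrt{L\Gamma}\,\|w\|\le W/8+8\eta L\Gamma/\alpha .$$
The negative terms that remain sum to at most $-F-W/4-\eta\|g\|^2$.

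Finally, $\|\ell-x^*\|^2\le2F/\mu$ implies
$$\Phi(u,\ell)\le\Big(\frac2{\eta\mu}+\frac2\alpha\Big)F+\frac3{2\eta}\|u-\ell\|^2. \tag{9}$$
Since $u-\ell=w+\eta g$, we get $\rho\Phi\le F/6+W/8+\eta\|g\|^2/8$, which completes the proof. ∎

We will use the following summation rule. If $R_t\ge0$, $R_0=0$, and $\mathbb ER_{t+1}\le(1-q)\mathbb ER_t+\mathbb EU_t$ with $2\rho\le q\le1$, then $(1-\rho)[R]\le(1-q)[R]+[U]$. Hence
$$[R]\le2[U]/q. \tag{10}$$
All weighted sums below are finite, by induction on second moments.

**Lemma A.2.** *In each setting of Theorem III.4, there is a finite $Y\ge0$ satisfying (5).*

*Proof.* We apply Lemma A.1 conditionally at each step, with $Z=Z_t$. Write $v=\alpha w$, so that $\|v\|^2=\alpha\eta W$, and let $\beta=1+8\eta L/\alpha$. We first show that in every setting
$$\beta[\Gamma]+[X]/\alpha\le[W]/8+9\eta(1+\eta L\tau)[Z]. \tag{11}$$

*Setting (a).* Take $u=x^t$, $\ell=\hat x^t$, and $\alpha=\delta$. The points $p_j$ are all the $y_j^t$ under memoryless timing, and those with $j\in\mathcal S_t$ under bounded timing. Then $g=m^t$ and $\zeta'=\zeta^t$. The quantizer input is $w-\eta\zeta^t$, so (8) holds and $\chi=\xi-\delta\eta\zeta^t$. By (1),
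$$X/\delta\le\bar L(\|w\|^2+\eta^2Z)+\delta\eta^2LZ\le cW+2c\eta Z. \tag{12}$$

Under memoryless timing, put $d_j=\hat x^t-y_j^t+v$ and $\Gamma'=\frac1C\sum_j\|d_j\|_M^2$. Then $\Gamma_{t+1}=\frac1C\sum_{j\notin\mathcal S_t}\|d_j+\chi\|_M^2$. Since $\chi$ is centered,
$$\mathbb E_t\Gamma_{t+1}=(1-\theta)(\Gamma'+X)-\frac2C\,\mathbb E_t\sum_{j\in\mathcal S_t}d_j^\top M\chi\le\Big(1-\frac\theta2\Big)\Gamma'+2X,$$
where we used $-2d_j^\top M\chi\le\frac12\|d_j\|_M^2+2\|\chi\|_M^2$. Moreover, $\Gamma'\le(1+\theta/4)\Gamma_t+5\tau L\|v\|^2$. Rule (10) with $q=\theta/4$ yields
$$[\Gamma]\le40\tau^2L\,[\|v\|^2]+16\tau[X]. \tag{13}$$

Under bounded timing, each $\hat x^t-p_j$ is a sum of fewer than $\tau$ consecutive increments $v+\chi$, and the $\chi$ are martingale differences. Hence
$$\mathbb E\Gamma_t\le\sum_{s\ge0,\ t-\tau<s<t}\mathbb E\big(2\tau L\|v^s\|^2+2X_s\big).$$
In this range $\omega_t\le2\omega_s$, so (13) holds again.

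By (12), (13) and $\eta L\tau\le c$, we have $[\Gamma]\le\tau\delta(56c[W]+32c\eta[Z])$. Since $\beta\tau\delta=\tau\delta+8\eta L\tau\le2$, the left side of (11) is at most $113c[W]+66c\eta[Z]$, as required.

*Settings (b) and (c).* Take $\ell=x^t$, $\alpha=\theta$, the single point $p_1=\hat x^t$, and
$$u^t=x^t-\eta\big(\tau m^t-\nabla f(\hat x^t)\big).$$
Here $m^t=\frac1C\sum_j\nabla f(y_j^t)$, and refilling the slots gives
$$\tau m^{t+1}=\tau m^t+\nabla f(\hat x^{t+1})-m^t-\zeta_1^t. \tag{14}$$
It follows that
$$w=-\eta\tau m^t,\qquad\zeta'=\zeta_2^t,\qquad\chi=-\eta\zeta^t,\qquad u^{t+1}-x^{t+1}=(1-\theta)w+\eta\zeta_1^t .$$
Thus (8) holds and $X/\alpha\le\eta^2L\tau Z$. Let $r^t=x^t-\hat x^t$, so that $\Gamma_t=\|r^t\|_M^2$.

In setting (b), the quantizer inequality gives
$$\mathbb E_t\|r^{t+1}\|^2\le(1-\delta)\big(\|r^t+v\|^2+\eta^2Z\big)\le\Big(1-\frac\delta2\Big)\|r^t\|^2+\frac2\delta\|v\|^2+\eta^2Z .$$
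By (10) and $\eta L/\delta\le c$, we have $[\Gamma]\le(8c[W]+4\eta^2L\tau[Z])/(\tau\delta)$. Since $\beta/(\tau\delta)\le1+8c\le2$, inequality (11) follows.

In setting (c), the quantizer input is $r^t+(x^{t+1}-x^t)/\delta$, so $r^{t+1}=(1-\delta)r^t-\xi^t$. By (1) and induction, $\mathbb E\,r^t(r^t)^\top$ is diagonal. Hence $\mathbb E\Gamma_t\le\bar L\,\mathbb E\|r^t\|^2$. Using (1) and $\|p+p'\|^2\le\frac32\|p\|^2+3\|p'\|^2$, we also get
$$\mathbb E_t\|r^{t+1}\|^2\le\Big(1-\frac\delta2\Big)\|r^t\|^2+\frac3\delta\big(\theta\eta W+\eta^2Z\big).$$
By (10) and $\eta\bar L/\delta^2\le c$, we have $[\Gamma]\le12c(\theta[W]+\eta[Z])$. Since $\beta\theta\le2$ and $\beta\le8(1+\eta L\tau)$, inequality (11) follows.

*Conclusion.* Let $Y=[F]+[\Gamma]$. Multiply the inequality of Lemma A.1 by $\omega_t$, sum over $t$, add $[\Gamma]/2$ to both sides, and apply (11). This gives
$$Y/2\le\Phi_0+10\eta(1+\eta L\tau)[Z].$$
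In all settings $\|u^0-\ell^0\|^2\le2\eta^2\tau^2LF_0$, so (9) gives $\Phi_0\le(4+3\eta L\tau)F_0/(24\rho)$. This proves the first part of (5).

For any $p$, adding the smoothness bounds for $f(p)$ and for $f(2\ell-p)\ge f^*$ shows that $f(p)-f^*\le2F+\|\ell-p\|_M^2$. Hence $[\hat F]\le2Y$ in all settings, and $[\bar F]\le2Y$ in setting (a).

In settings (b) and (c), $\mathbb E\bar F_{t+1}=(1-\theta)\mathbb E\bar F_t+\theta\,\mathbb E\hat F_{t+1}$ and $\bar F_0=F_0$. Summing gives $(\theta-\rho)[\bar F]\le F_0+\theta[\hat F]$, so $[\bar F]\le2\tau F_0+4Y$. ∎

### 2) Lower bound

We work in the setting of Theorem III.6, with $a,b,S$ as in its proof. Fix a unit eigenvector of $H$ with eigenvalue $\lambda$, and put $\gamma=\eta\lambda$. Let $x_t,h_t,m_t,\zeta_t,\xi_t$ be the components of $x^t,\hat x^t,m^t,\zeta^t,\xi^t$ along it, and assume $x_0\ne0$. By (2) and (14),
$$\begin{aligned}
x_{t+1}&=x_t-\eta(m_t+\zeta_t),\\
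h_{t+1}&=h_t+\delta(x_{t+1}-h_t)+\xi_t,\\
m_{t+1}&=m_t+\theta(\lambda h_{t+1}-m_t-\zeta_t),
\end{aligned} \tag{15}$$
with $h_0=x_0$ and $m_0=\lambda x_0$. All the variables $\zeta_t,\xi_t$ are centered and mutually uncorrelated.

**Lemma A.3.** *We have $\mathbb Eh_t\to0$ if and only if $\gamma<S/(ab)$. Moreover, $\limsup_t|\mathbb Eh_t|^{1/t}\ge1-\min\{\theta,\delta,8\gamma\}$.*

*Proof.* Solving (15) in expectation gives
$$\sum_t\mathbb Eh_t\,z^{-t}=\frac{x_0z}{z-1}\Big(1-\frac{\gamma\delta z(z-1+\theta)}{p(z)}\Big),$$
where
$$p(z)=(z-1)(z-1+\theta)(z-1+\delta)+\gamma\theta\delta z^2 .$$
The singularity at $z=1$ is removable, and $p$ does not vanish at $0$, $1-\theta$ or $1$. Hence the poles are exactly the roots of $p$.

Substitute $z=(1+s/2)/(1-s/2)$ and let $\psi(s)=(1-s/2)^3p(z)/(\theta\delta)=\sum_i\psi_is^i$. Then
$$\psi_0=\gamma,\qquad\psi_1=1+\tfrac\gamma2,\qquad\psi_2=S-\tfrac\gamma4,\qquad\psi_3=(a+\tfrac12)(b+\tfrac12)-\tfrac\gamma8,$$
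and
$$\psi_1\psi_2-\psi_0\psi_3=S-\gamma ab. \tag{16}$$
By the Routh–Hurwitz criterion, the roots of $p$ lie in the open unit disc if and only if all $\psi_i$ and (16) are positive. Positivity of (16) implies $\gamma<3$, which implies the rest. This proves the first claim.

Let $q=\min\{\theta,\delta\}$ and $q'=\max\{\theta,\delta\}$. Since $p(0)<0<p(1-q')$, one root lies in $(0,1-q')$. The product of all three roots is $(1-q)(1-q')$, so another root has modulus at least $\sqrt{1-q}\ge1-q$. If $8\gamma\le q$, then also $p(1-4\gamma)\le0<p(1)$, so a root lies in $[1-4\gamma,1)$. This proves the second claim. ∎

**Lemma A.4.** *Suppose that $\sum_t\mathbb Eh_t^2<\infty$.*

- *(i) If $a\ge b$, then $\gamma\le10\sqrt{K/\tau}$.*
- *(ii) If $b\ge2a$ and the eigenvector is a coordinate vector, then $\gamma\le12\delta$.*

*Proof.* By Lemma A.3, the linear system (15) is stable. Put
$$\partial=1-z^{-1},\qquad A=1+a\partial,\qquad B=1+b\partial,\qquad D=(z-1)AB+\gamma=\frac{p(z)}{\theta\delta z^2}.$$
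With zero initial conditions, (15) reads
$$(z-1)x=-\eta(m+\zeta),\qquad Bh=x+\xi/(\delta z),\qquad Am=\lambda h-\zeta/z. \tag{17}$$
Let $o_t$ be an output of this system. Let $I$ be the squared $\ell_2$ norm of its impulse response from one noise $\epsilon\in\{\zeta,\xi\}$. Since the noises are uncorrelated,
$$\sum_t\mathbb Eo_t^2\ge I\sum_t\mathbb E\epsilon_t^2. \tag{18}$$

Both transfer functions used below have the form $\pm n(s)/((1+s/2)^2D)$, where $n(s)=n_2s^2+n_1s+n_0$ and $n_0=\gamma$. Parseval's identity, the substitution of Lemma A.3, and the tabulated integral for a stable cubic [17, Appendix E] give
$$I=\frac1{2\pi}\int_{\mathbb R}\Big|\frac{n(iy)}{\psi(iy)}\Big|^2dy=\frac{n_2^2\psi_1/\psi_3+n_1^2-2n_0n_2+n_0^2\psi_2/\psi_0}{2(\psi_1\psi_2-\psi_0\psi_3)} .$$
By (16), it follows that
$$I\ge\frac{n_1^2+\gamma(\psi_2-2n_2)}{2S}. \tag{19}$$

(i) Take $o_t=\lambda h_t-m_t$. Let $g_j^t$ be the component of $\nabla f(y_j^t)$, and let
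$$V_t=\frac1{2C^2}\sum_{j,l}(g_j^t-g_l^t)^2$$
be the variance across slots. A pair of slots stays untouched with probability at least $1-2\theta$. The pairs with exactly one refilled slot contribute $\frac\theta C\sum_j(g_j^{t+1}-\lambda h_{t+1})^2\ge\theta o_{t+1}^2$ to $V_{t+1}$. Thus
$$\mathbb EV_{t+1}\ge(1-2\theta)\mathbb EV_t+\theta\,\mathbb Eo_{t+1}^2 .$$
As $o_0=0$, this gives $\sum\mathbb EV_t\ge\frac12\sum\mathbb Eo_t^2$. Sampling without replacement gives $\mathbb E_t\zeta_t^2=\frac{C-K}{K(C-1)}V_t\ge V_t/(2K)$. Therefore $\sum\mathbb E\zeta_t^2\ge\frac1{4K}\sum\mathbb Eo_t^2$.

The sum $\sum\mathbb Eo_t^2$ is positive because $\mathbb Eo_1\ne0$. It is finite because $\mathbb Em_t^2\le\frac1C\sum_j\mathbb E(g_j^t)^2$, which is an exponential moving average of $\lambda^2\mathbb Eh_t^2$. Hence (18) forces $I\le4K$.

By (17), the transfer function from $\zeta$ to $o$ is $(\gamma+\partial B-\gamma\tau\partial)/D$. For it,
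$$n_1=1-\gamma a,\qquad\psi_2-2n_2=a-b+\gamma(\tau-\tfrac34)\ge0 .$$
So (19) gives $(\gamma a-1)^2\le8KS\le16K\tau$, and hence $\gamma a\le5\sqrt{K\tau}$. Since $a\ge\tau/2$, the claim follows.

(ii) Take $o_t=\delta(x_{t+1}-h_t)$. It is a conditional mean of $h_{t+1}-h_t$ and $\mathbb Eo_0\ne0$, so $0<\sum\mathbb Eo_t^2<\infty$. On a coordinate, random sparsification gives $\mathbb E\xi_t^2=b\,\mathbb Eo_t^2$. Hence (18) forces $bI\le1$.

By (17), the transfer function from $\xi$ to $o$ is $-(\gamma+\partial A)/D$. For it,
$$n_1=1+\gamma,\qquad\psi_2-2n_2=b-a-\tfrac34\gamma .$$
Since $b-a\ge b/2$ and $S\le2b$, inequality (19) gives $I\ge\gamma/8$. Thus $\gamma b\le8$, and $b\ge2$ yields $\gamma/\delta=\gamma(1+b)\le12$. ∎

## Appendix B. Algorithm pseudocode

**Algorithm 1 (Extrapolated QAFeL, server).** Set $\hat x^0=x^0$. For $t=0,1,\dots$:

1. Wait for $K$ client updates and form their average $\overline\Delta^t$.
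2. Set $x^{t+1}=x^t-\eta\overline\Delta^t$.
3. Broadcast $q^t=Q\big(x^t-\hat x^t-(\eta/\delta)\overline\Delta^t\big)$.
4. Set $\hat x^{t+1}=\hat x^t+q^t$.

The client procedures are those of [1] with one local step. Replacing $\eta/\delta$ by $\eta$ in line 3 recovers QAFeL.

## References

[1] T. Ortega and H. Jafarkhani, "Quantized and asynchronous federated learning," arXiv:2410.00242, 2024.

[2] J. Nguyen et al., "Federated learning with buffered asynchronous aggregation," AISTATS, 2022.

[3] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates," arXiv:1909.05350, 2019.

[4] Y. Arjevani, O. Shamir, and N. Srebro, "A tight convergence analysis for stochastic gradient descent with delayed updates," ALT, 2020.

[5] A. Koloskova, S. U. Stich, and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," arXiv:2206.08307, 2022.

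[6] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," arXiv:2206.07638, 2022.

[7] I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré, "Asynchrony begets momentum, with an application to deep learning," arXiv:1605.09774, 2016.

[8] M. Glasgow and M. Wootters, "Asynchronous distributed optimization with stochastic delays," arXiv:2009.10717, 2020.

[9] K. Gruntkowska, A. Tyurin, and P. Richtárik, "EF21-P and friends: Improved theoretical communication complexity for distributed optimization with bidirectional compression," ICML, 2023.

[10] D. Berg Thomsen, A. Taylor, and A. Dieuleveut, "A tight theory of error feedback algorithms in distributed optimization," arXiv:2605.31594, 2026.

[11] P. Richtárik and M. Takáč, "Parallel coordinate descent methods for big data optimization," *Mathematical Programming*, vol. 156, 2016.

[12] M. Safaryan, F. Hanzely, and P. Richtárik, "Smoothness matrices beat smoothness constants: Better communication compression techniques for distributed optimization," NeurIPS, 2021.

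[13] C. Philippenko and A. Dieuleveut, "Preserved central model for faster bidirectional compression in distributed settings," NeurIPS, 2021.

[14] H. Mania et al., "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM Journal on Optimization*, vol. 27, 2017.

[15] E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson, "Global convergence of the heavy-ball method for convex optimization," European Control Conference, 2015.

[16] O. Sebbouh, R. M. Gower, and A. Defazio, "Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball," COLT, 2021.

[17] G. C. Newton, L. A. Gould, and J. F. Kaiser, *Analytical Design of Linear Feedback Controls*. Wiley, 1957.

[18] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," NeurIPS, 2017.

[19] S. A. Levin and R. M. May, "A note on difference-delay equations," *Theoretical Population Biology*, vol. 9, 1976.

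[20] Y. Nesterov, *Lectures on Convex Optimization*. Springer, 2018.
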